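# Local Guarantees Cost $T^{1/4}$ with a Preconditioner and Only Logarithms Without

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGrad bounds its regret in terms of the gradients it meets along its own trajectory. Lu, Xia, Arora and Hazan seek a learner that enjoys AdaGrad's guarantee on every time interval, and they state a bound in terms of the gradients at that learner's points. We ask whether a learner can have, on every interval, the bound that AdaGrad itself would have had there. For diagonal and full-matrix AdaGrad, we show that every learner loses a factor of $\tilde\Omega(T^{1/4})$. This holds even with full access to the losses and a polylogarithmic additive term, and we give a learner that matches it. For AdaGrad with a scalar step size, we show that a polylogarithmic factor suffices.

## 1 Introduction

An adaptive gradient method computes its own regret bound as it runs, and the bound is small when the gradients it has seen are small. For linear losses all methods see the same gradients. For general convex losses the gradients depend on the trajectory, so two methods whose bounds have the same formula may have very different guarantees.

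This matters when methods are combined. The SAMUEL algorithm of Lu, Xia, Arora and Hazan [16] starts a copy of AdaGrad on every dyadic interval and mixes the copies, with the aim of matching AdaGrad locally. Its analysis adds the regret of the mixture to the regret of one copy, using one sequence of gradients for both. The two sequences agree if every copy is fed the gradient at the mixture's point. But then a copy no longer does what AdaGrad would have done on the given losses.

Can the result be improved to the guarantee of a true run of AdaGrad, by any learner at all? We show that the answer depends on whether the run uses a preconditioner.

### 1.1 Statement of our results

For an interval $I=[s,t]$, start AdaGrad at round $s$ and let $g^s_\tau$ be the gradients at its own iterates. We call its regret bound the *certificate* $C(I)$. For full-matrix AdaGrad on a domain of diameter $D$,
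$$C(I)=D\operatorname{tr}\Big[\Big(\sum_{\tau\in I}g^s_\tau g^{s\top}_\tau\Big)^{1/2}\Big]=D\sqrt d\inf_{H\succ0,\ \operatorname{tr}H\le d}\sqrt{\sum_{\tau\in I}g_\tau^{s\top}H^{-1}g^s_\tau}.$$
This is the expression in [16], evaluated along AdaGrad's trajectory. For $G$-Lipschitz losses, we ask for which $A$ and $B$ some learner guarantees
$$\mathrm{Regret}(I)\le A\cdot C(I)+B\cdot DG\qquad\text{for all intervals }I\subseteq[1,T].\tag{1}$$

Our main result is that diagonal and full-matrix AdaGrad require $AB^{5/2}=\Omega(T^{1/4})$. Table 1 gives the accompanying upper bounds.

| Gradients in the bound | Factor $A$, for polylogarithmic $B$ |
|---|---|
| At the learner's own points [6, 16] | polylogarithmic |
| Along a run of scalar AdaGrad (Theorem 5) | polylogarithmic |
| Along a run of diagonal AdaGrad (Theorems 2 and 4) | $\tilde\Theta(T^{1/4})$ |
| Along a run of full-matrix AdaGrad (Theorems 2 and 4) | $\tilde\Theta(T^{1/4})$ |

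*Table 1: The price of a guarantee on every interval, in the worst case over domains and dimensions.*

### 1.2 When do the two gradient sequences differ?

Take $\ell_\tau(x)=(|x|-\frac12)_+$ on $[-1,1]$. AdaGrad started at $0$ has certificate $0$. A learner that plays $\frac12+\frac1T$ has total loss only $1$, but every gradient it sees has norm $1$. The same formula gives it a bound of order $\sqrt T$.

In this example a better learner closes the gap. Our lower bound shows that in general none does. It is consistent with bounds stated in terms of the learner's gradients, and implies that those gradients must sometimes be polynomially larger than AdaGrad's (Corollary 3).

### 1.3 Related Work

**Adaptive gradient methods.** AdaGrad is due to [8, 17]. Xie et al. [18] compare the bounds of its scalar, diagonal and full-matrix versions in one framework. Steering a gradient method by a maximum of linear functions in high dimension is a familiar device in lower bounds [1, 2].

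**Adaptive regret.** Regret on every interval was introduced in [11] and made sensitive to the interval's length in [7, 14]. Cutkosky [6] obtained bounds in terms of the gradients at the learner's points. Recent extensions treat gradient variation [19] and movement costs [13]. We know of no earlier upper or lower bound for (1).

**Trade-offs between experts.** The closest lower bound is due to Chen, Luo and Wei [5, Theorem 18]. For two experts with signed losses, they rule out interval regret $\tilde O(1+(\sum_{\tau\in I}|\ell_{\tau,i}|)^{1/2})$ against each expert $i$. We borrow their tension between a safe and a risky expert. In our problem both experts must be actual runs of AdaGrad, and regret is measured against fixed points. These requirements change the problem: by Theorem 5, they cannot be met with scalar steps.

## 2 Setting and Preliminaries

**Online convex optimization.** In round $\tau\le T$, where $T\ge2$, the learner plays $x_\tau\in\mathcal K$ and then sees the whole convex function $\ell_\tau$. Its regret on an interval is
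$$\mathrm{Regret}(I)=\sum_{\tau\in I}\ell_\tau(x_\tau)-\min_{u\in\mathcal K}\sum_{\tau\in I}\ell_\tau(u).$$

**Assumption 1.** $\mathcal K\subset\mathbb R^d$ is compact and convex, contains $0$, and has Euclidean diameter at most $D$.

**Assumption 2.** Each $\ell_\tau:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz.

**Runs of AdaGrad.** *Run $s$* starts at $y^s_s=0$. It receives $g^s_\tau\in\partial\ell_\tau(y^s_\tau)$ and moves to
$$y^s_{\tau+1}=\Pi^{H}_{\mathcal K}\big(y^s_\tau-DH^{-1}g^s_\tau\big).$$
With $\Sigma=\sum_{r=s}^\tau g^s_rg_r^{s\top}$, the three versions are as follows.

| Version | $H$ | Certificate $C([s,\tau])$ |
|---|---|---|
| full-matrix | $\Sigma^{1/2}$ | $D\operatorname{tr}H$ |
| diagonal | $\operatorname{diag}(\Sigma)^{1/2}$ | $D\operatorname{tr}H$ |
| scalar | $\sqrt{\operatorname{tr}\Sigma}\cdot\mathrm{Id}$ | $D\sqrt{\operatorname{tr}\Sigma}$ |

The projection is in the seminorm of $H$, with ties broken by Euclidean distance, and $H^{-1}$ is the pseudo-inverse. The empty interval has certificate $0$. The learner may observe all runs.

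In each version $C([s,t])$ is nondecreasing in $t$. For every interval $J\subseteq[s,t]$ and every $u\in\mathcal K$,
$$\sum_{\tau\in J}\big(\ell_\tau(y^s_\tau)-\ell_\tau(u)\big)\le\tfrac32C([s,t]),\qquad D^2\sum_{\tau=s}^t\|g_\tau^s\|^2\le C([s,t])^2.\tag{2}$$
The first inequality is the standard analysis of [8], summed over $J$. Its distance terms contribute at most $C/2$ and its gradient terms at most $C$. The second inequality follows from the definitions.

**Definition 1.** Let $A,B\ge1$. A learner is *$(A,B)$-local* for a version of AdaGrad if it satisfies (1) on every loss sequence.

By convexity, a randomized learner that satisfies (1) in expectation can be replaced by its mean. We therefore consider deterministic learners.

## 3 A Lower Bound for Preconditioned Methods

Let $T$ be a power of two and let $\mathbb B^T$ be the Euclidean unit ball of $\mathbb R^T$. We use
$$\mathcal K=[0,1]\times[0,1]\times\mathbb B^T\times\mathbb B^T,\qquad x=(a,\alpha,p,q),\qquad D=G=4.$$

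**Theorem 2.** There is an absolute constant $c>0$ such that every learner on this domain that is $(A,B)$-local for diagonal or full-matrix AdaGrad has
$$AB^{5/2}\ge c\,T^{1/4}.$$
This holds even if (1) is required only on $[1,T]$ and on the dyadic intervals of one other length.

Taking $A=B$ shows that even the ratio of the regret to $C(I)+DG$ must reach $\Omega(T^{1/14})$.

**The hard sequence.** Let $n$ be the power of two in $[T^{1/4}B^{3/2},2T^{1/4}B^{3/2})$, and set
$$W=17B,\qquad k=16000W^2,\qquad m=\frac{T}{16n^2},\qquad L=\lceil64\sqrt{km}\rceil,$$
$$\lambda=\frac1{n^2},\qquad\varepsilon=\frac k{n^2},\qquad\delta=\frac1{100k},\qquad\gamma=\frac\varepsilon{4n},\qquad b=\frac{25\varepsilon n}\delta.$$
Draw independent *hits* $h_\tau\sim\mathrm{Bernoulli}(\varepsilon)$, *shocks* $\chi_\tau\sim\mathrm{Bernoulli}(\lambda)$ and uniform signs $\xi_\tau$.

The sequence has $m$ stages. In stage $j$, a *sweep to $\sigma\in\{\pm1\}$* consists of $n$ rounds with loss $-\sigma\gamma p_j$. A *betting round with sign $\sigma$* has loss
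$$\ell_\tau(x)=\varepsilon\max\{-2\sigma p_j,\,-a-\delta\}+h_\tau(a-\delta)_++\chi_\tau\big(\tfrac12-a-\alpha\big)_++\big(\lambda(\alpha-\tfrac18)-\xi_\tau q_\tau\big)_+.\tag{3}$$

> **Algorithm 1: The adversary.** Rounds that are not assigned a loss have loss zero.
>
> 1. In the first $T/2$ rounds, play $L^2$ rounds with loss $\xi_\tau a$, then $L$ rounds with loss $-a$.
> 2. Split the remaining rounds into stages $j=1,\dots,m$ of length $8n^2$. In the first half of stage $j$, sweep to $+1$. In its second half, the dyadic interval $I_j$, do the following.
>    - (a) Play one round with loss $b(\frac12-p_j)_+$.
>    - (b) Sweep to $-1$.
>    - (c) Play one round with loss $b'(p_j+\frac12)_+$.
>    - (d) For $i=1,\dots,n$, play $n$ betting rounds with sign $\sigma=(-1)^i$, then sweep to $-\sigma$. After the first shock of the stage, cancel its remaining betting rounds by giving them loss zero.
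>    - (e) Play $n$ rounds whose losses are linear in $p_j$, with slopes of magnitude at most $\gamma$.
> 3. Let $S$ be the running sum of $h_\tau-\varepsilon$ over the betting rounds played. Once $|S|>L/32$, stop: all later losses are zero.

The number $b'\in(0,b]$ and the slopes in (e) are deterministic. They are fixed in Lemmas 7 and 8.

A learner can avoid the shocks by raising $\alpha$ or by raising $a$. Raising $\alpha$ is free for a comparator that knows the signs $\xi_\tau$, but the last term of (3) makes it too costly online. Raising $a$ amounts to taking a nearly fair bet.

Run 1 keeps $a$ large, so it never feels a shock and has a small certificate. The run started on $I_j$ keeps $a=0$, and its certificate is tiny until a shock arrives. A learner that respects this tiny certificate can lose at most $O(B)$ on the bet during $I_j$. It must therefore keep $a$ small on average, and it pays for a constant fraction of the shocks. The proof is in Appendix A.1.

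**Corollary 3.** Let $\hat C(I)$ be any of the three certificate formulas, evaluated on the gradients at the learner's points. Suppose a learner on the above domain guarantees $\mathrm{Regret}(I)\le\Lambda(\hat C(I)+DG)$ on all intervals, with $\Lambda\ge1$ polylogarithmic in $T$. Then, for large $T$, some loss sequence and dyadic interval have $\hat C(I)>\tilde\Omega(T^{1/4})\,C(I)$, where $C$ is the certificate of diagonal or full-matrix AdaGrad.

To see this, apply Theorem 2 with $B=\Lambda$ and $A=\frac c2T^{1/4}\Lambda^{-5/2}$.

### 3.1 A Matching Upper Bound

**Theorem 4.** Under Assumptions 1 and 2, each version of AdaGrad has an $(A,B)$-local learner with $A=O(T^{1/4}\log T)$ and $B=O(\log T)$.

The learner uses a constant learning rate while some sufficiently old run has a small certificate. In the other rounds it uses a first-order expert algorithm. The proof is in Appendix A.2.

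### 3.2 Local Guarantees with a Scalar Step Size

In Algorithm 1, the old run is slow in the coordinate $a$ but faster than the young run in the coordinate $p_j$. Scalar step sizes are ordered, so this cannot happen with them.

**Theorem 5.** Under Assumptions 1 and 2, scalar AdaGrad has an $(A,B)$-local learner with $A=B=O(\log^6T)$.

The main step is to show that a run competes with the whole trajectory of any much slower run.

**Lemma 6.** Let $D=G=1$ and $b\ge1$. Let $y$ and $z$ be runs of scalar AdaGrad whose certificates through round $\tau$ are $\beta_\tau$ and $\zeta_\tau$. If $\beta_\tau\le2b$ and $\zeta_\tau\ge4b$ throughout an interval $J$, then
$$\sum_{\tau\in J}\big(\ell_\tau(y_\tau)-\ell_\tau(z_\tau)\big)\le b\,(16+4\ln T).$$

Thus a slow run that has fallen far behind cannot catch up, and it is safe to abandon it. The proofs are in Appendix A.3.

## 4 Conclusion

With a polylogarithmic additive term, having AdaGrad's own guarantee on every interval costs a factor of $\tilde\Theta(T^{1/4})$ with a diagonal or full preconditioner. Without a preconditioner it costs a polylogarithmic factor.

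Our lower bound uses nonsmooth losses and dimension linear in $T$. We have not determined the price in low dimension, or the best dependence on $B$ when $B$ is polynomial in $T$. Our learners simulate all $T$ runs, and we have not tried to reduce that cost.

## A Appendix

### A.1 Proof of Theorem 2

Suppose a learner satisfies (1) on $[1,T]$ and on every $I_j$, and that $AB^{5/2}<cT^{1/4}$. The definitions give
$$b=\frac{2500k^2}{n}=O\Big(\frac cA\Big),\qquad\frac m{A^2k}=\Omega\Big(\frac{\sqrt T}{A^2B^5}\Big)=\Omega(c^{-2}),\qquad n^4\ge T.\tag{4}$$
Take $c$ small enough that $b\le1/(300A)$ and $m\ge1$. Then $m$ is an integer, $m\le n^2$, and $n\ge750000k^2$.

These bounds make the construction valid. Step 1 fits into $T/2=8n^2m$ rounds. Steps (a)–(e) take $2n^2+2n+2\le4n^2$ rounds. The loss (3) has Lipschitz constant at most $2\varepsilon+1+\sqrt2+\sqrt{1+\lambda^2}<4$.

We use three elementary facts.

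**(F1)** While all gradients of a run are multiples of coordinate vectors, diagonal and full-matrix AdaGrad coincide. A gradient entry $g$ moves its coordinate by $-4g/\sqrt v$, where $v$ is the sum of squared entries in that coordinate so far, including $g$. If $q=0$ and at most one coordinate of $p$ is nonzero, the projection simply clips the moving coordinate.

**(F2)** If $w_1\ge w_2\ge\dots\ge0$, then $|\sum_iw_ig_i|\le w_1\max_r|\sum_{i\le r}g_i|$. This is Abel's inequality.

**(F3)** The sweeps and step (e) of a stage occupy $(n+3)n\le4n^2$ rounds. The magnitudes of their slopes sum to at most $4n^2\gamma=\varepsilon n\le b$. Adding (a) and (c), on any set of non-betting rounds of a stage the learner gains at most $3b$ over a point with $p=0$.

**Lemma 7 (the young run).** There is a choice of $b'\in(0,b]$ with the following property. If the losses follow a shock-free prefix of $I_j$ and are zero afterwards, then $C(I_j)\le8b$.

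*Proof.* The run starts at $0$. In step (a) it receives the entry $-b$ in coordinate $p_j$ and moves to $p_j=1$. In step (b) it moves by at most $4n\gamma/b<1$, so $p_j\in(0,1]$.

In step (c) its step has length $4b'/\sqrt{b^2+n\gamma^2+b'^2}$. This length is continuous in $b'$, vanishes at $0$, and exceeds $1$ at $b$. Choose $b'$ so that the run returns exactly to $0$.

We claim that from then on $|p_j|<\delta/2$ and all other coordinates are zero. At such a point, the maximum in (3) is attained only by its first argument, and the second and fourth terms vanish in a neighborhood. A shock-free betting round therefore has gradient $-2\varepsilon\sigma$ in coordinate $p_j$ and zero elsewhere.

The signs $\sigma$ alternate in groups of $n$. By (F3), the partial sums of the gradient entries after step (c) have magnitude at most $2\varepsilon n+\varepsilon n$. Since $v\ge b^2$, (F1) and (F2) give
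$$|p_j|\le\frac4b\cdot3\varepsilon n=\frac{12}{25}\delta.$$
This proves the claim by induction.

Only the coordinate $p_j$ receives gradients, and its sum of squares is at most $2b^2+4\varepsilon^2n^2+4n^2\gamma^2\le4b^2$. Hence $C(I_j)\le4\cdot2b$. ∎

**Lemma 8 (the old run).** The slopes in step (e) can be chosen so that $\mathbb E\,C([1,T])\le8L$. Moreover, the stopping rule is triggered with probability at most $1/4$.

*Proof.* Each of the last $L$ rounds of step 1 moves run 1 upward by at least $4/\sqrt{L^2+L}\ge1/L$ before clipping. So the run enters stage 1 with $a=1$, with $v\ge L^2$ in that coordinate, and with all other coordinates zero.

We show by induction that, until the adversary stops, the following hold:

- $a\ge3/4$, $\alpha=0$ and $q=0$;
- $p=0$ at the start of each stage;
- $p_j$ receives gradients only from the sweeps and step (e) of stage $j$.

*The coordinate $p_j$.* Its sum of squares is at most $4n^2\gamma^2$, so each round of a sweep moves it by at least $2/n$ before clipping. A sweep to $\sigma$ therefore ends at $p_j=\sigma$. In particular, the run has $p_j=1$ in step (a) and $p_j=-1$ in step (c), and it sees zero gradient in both. In step (e), by continuity, we can choose slopes of magnitude at most $\gamma$ that move $p_j$ by exactly $1/n$ toward $0$ in each round.

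*The coordinate $a$.* In a betting round the run has $p_j=\sigma$, and $-2<-a-\delta$. The maximum in (3) is attained only by its second argument, and the last two terms vanish in a neighborhood. The gradient is $h_\tau-\varepsilon$ in coordinate $a$ and zero elsewhere.

A single step has length at most $4/L\le1/16$, so no clipping at $0$ occurs. Apply (F2) from the last time at which $a=1$. As long as $|S|\le L/32$, it gives $1-a\le\frac4L\cdot\frac{L}{16}=\frac14$. This completes the induction.

It follows that
$$C([1,T])\le4\Big(\sqrt{2L^2+\textstyle\sum(h_\tau-\varepsilon)^2}+2mn\gamma\Big),$$
where the sum is over the betting rounds played. That sum has expectation at most $\varepsilon n^2m=km$. Also $2mn\gamma=km/(2n^2)\le\sqrt{km}$. Jensen's inequality now gives $\mathbb E\,C([1,T])\le8L$.

Finally, $S$ is a martingale with variance at most $km$. By the maximal inequality, $|S|$ ever exceeds $L/32$ with probability at most $km/(L/32)^2\le1/4$. ∎

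Write $a_\tau$ for the first coordinate of the learner's point. Imagine that stage $j$ is played to its end, ignoring the stopping rule, and define
$$Y_j=\sum_{\tau}\Big(\lambda\big(\tfrac38-a_\tau\big)-2\varepsilon\delta\Big)-3b.$$
The sum is over the uncancelled betting rounds of the stage, which include the round of its first shock.

**Lemma 9 (the learner).** Conditionally on any history before stage $j$, $\mathbb EY_j\ge1/10$.

*Proof.* First play the stage with the same hits and signs, but with all shocks set to zero. Let $\bar a_i$ be the learner's first coordinate in the $i$th betting round, for $i\le n^2$. Put
$$f_i=(\bar a_i-\delta)_+\in[0,1],\qquad Z_i=\sum_{r\le i}(h_r-\varepsilon)f_r,$$
where the hits are now indexed by betting round. Then $Z$ is a martingale.

The learner's loss in the $i$th betting round is at least $-\varepsilon(\bar a_i+\delta)+h_if_i\ge(h_i-\varepsilon)f_i-2\varepsilon\delta$. The point $0$ has loss zero in that round. Apply (1) on $I_j$ to the sequence whose losses are zero after the $i$th betting round. By Lemma 7 and (F3), for every outcome and every $i$,
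$$Z_i\le8Ab+16B+3b+2k\delta\le W.$$

Let $\nu$ be the first $i$ with $Z_i\le-19W$, or $\nu=n^2$ if there is none. Then $Z_\nu$ has mean zero and lies in $[-20W,W]$. Consequently
$$\Pr(Z_\nu\le-19W)\le\tfrac1{20},\qquad\varepsilon(1-\varepsilon)\,\mathbb E\sum_{i\le\nu}f_i^2=\mathbb EZ_\nu^2\le20W^2.$$
Since $\varepsilon n^2=k$ and $\varepsilon\le1/2$, Cauchy–Schwarz gives
$$\mathbb E\,\frac1{n^2}\sum_{i\le n^2}f_i\le\frac1{20}+\sqrt{\frac{40W^2}k}=\frac1{10}.$$

Now restore the shocks. The learner's points are unchanged up to and including the round of the first shock, so $\mathbb E\sum_\tau\lambda a_\tau\le\frac1{10}+\delta$. The expected number of uncancelled betting rounds is $\lambda^{-1}(1-(1-\lambda)^{n^2})\ge\lambda^{-1}(1-1/e)$. Therefore
$$\mathbb EY_j\ge\tfrac38\big(1-\tfrac1e\big)-\tfrac1{10}-\delta-\tfrac1{50}-\tfrac1{100}\ge\tfrac1{10}.\qquad∎$$

**Completing the proof.** Let $u$ have $a=0$, $\alpha=\frac12$, $p=0$ and $q_\tau=\xi_\tau/\sqrt T$ for all $\tau$. Then $u\in\mathcal K$. Since $\lambda\le T^{-1/2}$, the point $u$ has loss zero in every betting round. It also has loss zero in step 1, where the learner's expected loss is at least $-L$.

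Given the past, the learner's expected loss at a point $x$ in an uncancelled betting round is at least
$$-\varepsilon(a+\delta)+\varepsilon(a-\delta)+\lambda\big(\tfrac12-a-\alpha\big)+\lambda\big(\alpha-\tfrac18\big)=\lambda\big(\tfrac38-a\big)-2\varepsilon\delta.$$
The stopping rule cuts at most one stage short, and the terms it removes from that $Y_j$ sum to at most $3/8$. By Lemma 8, each stage begins with probability at least $3/4$. Combining (F3), Lemma 9 and (1) on $[1,T]$, we obtain
$$\frac{3m}{40}-1-L\le\mathbb E\,\mathrm{Regret}([1,T])\le8AL+16B.$$
As $L\le65\sqrt{km}$ and $B\le\sqrt k$, this forces $m=O(A^2k)$. For small $c$ this contradicts (4). ∎

### A.2 Proof of Theorem 4

Rescale so that $D=G=1$. For an expert $i$ that proposes a point $y\in\mathcal K$ in round $\tau$, let $e_{\tau,i}=\ell_\tau(y)-\min_{\mathcal K}\ell_\tau\in[0,1]$. Given weights $\pi_\tau$ on the experts, the learner plays the weighted average of their points. Its excess loss is at most $\hat e_\tau=\sum_i\pi_{\tau,i}e_{\tau,i}$.

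The next lemma is standard. Part (a) combines Prod [4] with fixed share [12]. Part (b) uses the weight update of [16], which is of the type analyzed in [10].

**Lemma 10.** For $N\le T+1$ experts, there are two weighting rules with the following guarantees for every interval $J$ and expert $i$:

(a) $\sum_J(\hat e_\tau-e_{\tau,i})\le\frac12\sum_Je_{\tau,i}^2+O(\log T)$;

(b) $\sum_J(\hat e_\tau-e_{\tau,i})=O\big(\sqrt{\log T\sum_Je_{\tau,i}}+\log T\big)$.

*Proof.* (a) Start with uniform weights and set
$$\pi_{\tau+1,i}=\Big(1-\frac1T\Big)\frac{\pi_{\tau,i}(1-e_{\tau,i}/2)}{1-\hat e_\tau/2}+\frac1{NT}.$$
Every weight lies in $[1/(NT),1]$, so $\prod_J\frac{1-e_{\tau,i}/2}{1-\hat e_\tau/2}\le4NT$. Take logarithms and use $-x-x^2\le\ln(1-x)\le-x$ for $0\le x\le1/2$.

(b) Put $\rho_{\tau,i}=\hat e_\tau-e_{\tau,i}$. For each expert $i$, start time $r$ and rate $\theta\in\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}$, keep a number $w$. It starts at $1$ and is multiplied by $1+\theta\rho_{\tau,i}$ in each round $\tau\ge r$. Let $\pi_{\tau,i}$ be proportional to the sum of $\theta w$ over all rates and all $r\le\tau$.

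The sum of all the numbers $w$ never changes, so each is at most $NT\lceil\log_2T\rceil$. Taking logarithms gives
$$\sum_J\rho_{\tau,i}\le\frac{O(\log T)}\theta+\theta\sum_J\rho_{\tau,i}^2.$$
Substitute $\rho_{\tau,i}^2\le|\rho_{\tau,i}|\le\rho_{\tau,i}+2e_{\tau,i}$ and optimize $\theta$. ∎

**The learner.** Split time into segments of length $\lceil\sqrt T\rceil$. A round $\tau$ in the segment starting at $r$ is *calm* if some run $s\le r$ has $C([s,\tau-1])\le1$. This is known before the round, and the calm rounds form a prefix of each segment.

Use rule (a) on the subsequence of calm rounds and rule (b) on the other rounds. The experts are the $T$ runs, each proposing $0$ before it starts. Rule (b) has one more expert: gradient descent with step $1/\sqrt T$, run on the non-calm rounds only.

**Analysis.** Fix $I=[s,t]$ and write $C=C(I)$. By convexity $e_{\tau,s}\le\|g^s_\tau\|$, so $\sum_Ie_{\tau,s}^2\le C^2$ by (2).

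Suppose first that $C\le T^{1/4}$, and let $n'$ be the number of non-calm rounds in $I$. Compare with run $s$ on both subsequences. Lemma 10, Cauchy–Schwarz and (2) give
$$\mathrm{Regret}(I)\le\tfrac32C+\tfrac12C^2+O\Big(\sqrt{C\sqrt{n'}\log T}+\log T\Big).$$
Here $C^2\le T^{1/4}C$, and we bound the square root in two cases.

- If $C\le1$, every round of $I$ after its first segment is calm. So $n'\le\lceil\sqrt T\rceil$, and the square root is $O(T^{1/4}C+\log T)$.
- If $C>1$, then $n'\le T$ shows that the square root is at most $T^{1/4}C\sqrt{\log T}$.

Suppose now that $C>T^{1/4}$. It suffices to bound the regret against each fixed $u$ by $O(\sqrt T\log T)$. On the non-calm rounds of $I$, the extra expert has regret at most $\sqrt T$, and rule (b) adds $O(\sqrt{T\log T})$.

In each segment, the calm rounds of $I$ form an interval. If its last round is $\tau$, some run that started no later than the segment has certificate at most $1$ through round $\tau-1$. By Lemma 10(a) and (2), the learner's regret on this interval is $O(\log T)$, where round $\tau$ costs at most $1$. There are $O(\sqrt T)$ segments, which completes the proof. ∎

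### A.3 Proofs of Lemma 6 and Theorem 5

Again let $D=G=1$.

*Proof of Lemma 6.* We track the distance between the runs, as in stability analyses of gradient descent [2]. Let $d_\tau=\|y_\tau-z_\tau\|\le1$ and $r_\tau=\ell_\tau(y_\tau)-\ell_\tau(z_\tau)$. Let $g_\tau$ and $g'_\tau$ be the gradients of $y$ and $z$. Convexity gives
$$\langle g'_\tau,y_\tau-z_\tau\rangle\le r_\tau\le\langle g_\tau,y_\tau-z_\tau\rangle.$$
The rounds with $\beta_\tau=0$ form a prefix of $J$ and have $r_\tau\le0$, so we discard them. Both runs use the Euclidean projection, which is nonexpansive. Hence
$$d_{\tau+1}^2\le d_\tau^2-2\Big(\frac1{\beta_\tau}-\frac1{\zeta_\tau}\Big)r_\tau+\frac{2\|g_\tau\|^2}{\beta_\tau^2}+\frac{2\|g'_\tau\|^2}{\zeta_\tau^2}.$$
Put $\kappa_\tau=\beta_\tau\zeta_\tau/(\zeta_\tau-\beta_\tau)$, which is at most $2\beta_\tau\le4b$. Then
$$r_\tau\le\frac{\kappa_\tau}2\big(d_\tau^2-d_{\tau+1}^2\big)+\frac{2\|g_\tau\|^2}{\beta_\tau}+4b\,\frac{\|g'_\tau\|^2}{\zeta_\tau^2}.$$

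In the range considered, $\beta\zeta/(\zeta-\beta)$ decreases in $\zeta$ and has derivative at most $4$ in $\beta$. Both certificates are nondecreasing, so $\kappa_{\tau+1}-\kappa_\tau\le4(\beta_{\tau+1}-\beta_\tau)$. Summation by parts bounds the sum of the first terms by $4b$.

Since $\|g_\tau\|^2=\beta_\tau^2-\beta_{\tau-1}^2$, the second terms sum to at most $8b$. Since $1\le\zeta_\tau^2\le T$, the third terms sum to at most $4b(1+\ln T)$. ∎

We next need a rule for abandoning a run that costs almost nothing when it is unnecessary. Exponentially small initial weights serve the same purpose in [9, 15].

**Lemma 11.** Let $w\ge1$. Let $\Delta_1,\dots,\Delta_r\in[-1,1]$ have sum at least $-w$ on every interval. Draw $i\in\{1,\dots,M\}$ with probability $2^{i-1}/(2^M-1)$, and *fire* at the end of the first round in which the partial sum reaches $4iw$.

(a) On any interval of rounds played before firing, the sum is at most $(4M+2)w$.

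(b) The sum over all rounds after firing has expectation at least $-w/(2^M-1)$.

*Proof.* Until firing, the partial sums lie in $[-w,4Mw+1]$. This gives (a).

For (b), let $i^*$ be the largest index that fires. If there is none, the sum is zero. Otherwise the final partial sum is at least $4i^*w-w$. So the sum after firing is at least $-w$ for $i=i^*$, and at least $4w-w-1\ge2w$ for $i<i^*$. If $i^*\ge2$, the index $i^*-1$ has half the probability of $i^*$, and the expectation is nonnegative. If $i^*=1$, it is at least $-w/(2^M-1)$. ∎

**The learner.** Set
$$Q=\lceil\log_2\sqrt T\rceil,\quad M=\lceil6\log_2T\rceil,\quad N=3M(Q+1)^2,\quad b_j=2^j,\quad w_j=Nb_j(16+4\ln T).$$
For $0\le j\le Q$, call run $s$ *$j$-alive* in round $\tau\ge s$ if $C([s,\tau-1])\le b_j$.

Each level $j$ divides time into *epochs*. The *candidates* of an epoch that starts at round $r$ are the runs $s\le r$. A new epoch starts when no candidate is $j$-alive, and also whenever an epoch of level $j+1$ starts. Level $Q$ has a single epoch, whose only candidate is run 1. The epochs depend only on the losses.

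Draw a uniformly random ordering of the runs. The *challenger* at level $j$ is the first $j$-alive candidate in this ordering, as in the randomized marking method [3].

We define points $x^j_\tau$ from the top level down, each of which is the point of some run. Let $x^Q$ follow run 1. For $j<Q$, call the run followed by $x^{j+1}_\tau$ the *incumbent*. Call round $\tau$ *contested* if the incumbent's certificate through round $\tau-1$ is at least $4b_j$. Let $\Delta^j_\tau$ be the incumbent's loss minus the challenger's loss in contested rounds, and zero otherwise.

In each epoch of level $j$, apply the rule of Lemma 11 to $\Delta^j$, with $w=w_j$ and an independent draw. The point $x^j_\tau$ follows the challenger in contested rounds after firing, and follows the incumbent otherwise. The learner plays $\mathbb Ex^0_\tau$. By convexity, it suffices to bound the expected regret of $x^0$ on a fixed loss sequence.

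**Few runs are involved.** List the candidates of an epoch in decreasing order of how long they remain alive. Each challenger comes first, in the random ordering, within some prefix of this list. The number of challengers is therefore at most the number $R$ of records in a random permutation of at most $T$ items.

The record indicators are independent with means $1/i$, so $\mathbb E2^R\le T+1$. There are at most $T(Q+1)$ epochs. By Markov's inequality and a union bound, with probability at least $1-1/T$ every epoch has at most $M$ challengers. The other orderings contribute at most $1$ to the expected regret. From now on, fix an ordering with this property.

An epoch of level $j$ lies within one epoch of each higher level. At most $M(Q+1)$ runs serve as challengers at levels $j$ and above during it. Cut the epoch whenever one of the following occurs:

- one of those levels changes its challenger;
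- one of those levels fires;
- the certificate of one of those runs first reaches one of the values $4b_i$.

This produces at most $N$ pieces. By downward induction on the level, the incumbent, the challenger and the contested status are constant on each piece.

On a contested piece, the challenger's certificate is at most $b_j+1\le2b_j$ and the incumbent's is at least $4b_j$. Lemma 6 therefore shows that $\Delta^j$ has sum at least $-w_j$ on every subinterval of the epoch. So Lemma 11 applies, conditionally on the draws at higher levels.

**The level that matches the interval.** Fix $I=[s,t]$ and $u\in\mathcal K$. Let $j$ be the least level with $b_j\ge C(I)$, so that $b_j\le2C(I)+1$. If $j=Q$, then $x^j$ has regret at most $\frac32b_j$ on $I$ by (2). Suppose $j<Q$.

Run $s$ is alive throughout $I$ at every level $i\ge j$. At such a level, only an epoch that started before $s$ can run out of candidates during $I$. Hence $I$ meets at most $Q+2$ epochs of level $j$.

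Consider the intersection of $I$ with one of them. By (2), the incumbent has regret at most $8b_j$ against $u$ on each uncontested piece, and the challenger has regret at most $3b_j$ on each contested piece. By Lemma 11(a), the total loss of $x^j$ on the contested rounds exceeds the challenger's by at most $(4M+2)w_j$. The regret of $x^j$ on $I$ is therefore at most
$$(Q+2)\big(8Nb_j+(4M+2)w_j\big)=O(b_j\log^6T).$$

**The lower levels.** For $i<j$, the difference $\ell_\tau(x^i_\tau)-\ell_\tau(x^{i+1}_\tau)$ equals $-\Delta^i_\tau$ after firing and is zero before. At most two epochs of level $i$ overlap $I$ partially, and each contributes at most $w_i$. By Lemma 11(b), each epoch inside $I$ contributes at most $w_i/T$ in expectation.

Passing from $x^j$ to $x^0$ thus adds at most $\sum_{i<j}3w_i\le3w_j$ to the expected regret. Altogether,
$$\mathrm{Regret}(I)=O\big((C(I)+1)\log^6T\big).\qquad∎$$
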